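# The Speedup of Symmetry-Aware MCMC in Relational Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias of symmetry-aware marginal estimation is governed by a quotient Markov chain, which mixes at least as fast as the original sampler. We determine how much faster it can be. For the Gibbs sampler of a two-variable Markov logic network with finite weights, $n$ constants and arbitrary evidence, the speedup is $O(n\log n)$. This order is attained, and with three variables the speedup can be exponential. For any sampler that commutes with all renamings, we show that once four constants are distinguished, distinguishing all but two of them costs only a further polynomial factor. Three constants do not suffice.

## Introduction

The distribution of a statistical relational model does not change when interchangeable constants are renamed. Niepert (2013) used this fact to construct a Rao-Blackwell estimator that averages each sample point over its orbit. He showed that the burn-in this estimator requires is at most the mixing time of the quotient chain on the orbits, which never exceeds the mixing time of the sampler itself.

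We ask for the converse. How much faster can the quotient chain mix, and what must a model look like for the difference to be large? The answer decides whether renaming symmetries can make an intractable burn-in tractable.

Suppose that a model of $n$ people strongly prefers worlds with exactly one leader. A Gibbs sampler elects a leader quickly and then keeps that person in office for an exponentially long time. The quotient chain does not record who was elected, so it has already mixed. Its speedup comes from a broken symmetry. The quotient chain is fast here because the *number* of leaders is rigid. If one and two leaders were about equally likely, it would have to wait for a change of office too.

Our first result is that two logical variables cannot make any such number rigid. As a consequence, for the standard domain-liftable class of Markov logic networks, the speedup is $O(n\log n)$. The bound holds for all finite weights and all evidence, including critical and slowly mixing models, and its order is optimal.

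Our second result makes no assumption on the model. It says that a broken renaming symmetry is already visible on four constants, apart from one parity bit. The number four does not grow with the arity of the predicates or the number of variables per formula, and the sampler need be neither local nor reversible. We also construct a fixed Markov logic network for which four constants are needed.

## Background

We fix notation and state the facts we use.

**Group Theory.** Groups act on the left. We write $S_n$ and $A_n$ for the symmetric and alternating groups on $[n]=\{1,\dots,n\}$. For $n\ge25$, every 4-transitive subgroup of $S_n$ contains $A_n$. This follows from the classification of finite simple groups (Cameron 1999, Theorem 4.11).

Let $\Delta_n$ be the largest diameter of a connected undirected Cayley graph of $A_n$ or $S_n$. Helfgott and Seress (2014) proved $\Delta_n\le\exp(O(\log^4n\log\log n))$. Bucić, He and Kučerák recently proved a bound of $n^{O(1)}$ for $A_n$, which we quote from Xu and Regan (2026, Theorem A.17). Given generators of $S_n$, the even words of length at most three generate $A_n$ by Schreier's lemma. Hence $\Delta_n=n^{O(1)}$.

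Let $D_1,\dots,D_r$ partition $[n]$ and let $G=\prod_i\mathrm{Sym}(D_i)$. The irreducible representations $V_\lambda$ of $G$ are real, and they are indexed by tuples $\lambda$ of partitions $\lambda^{(i)}\vdash|D_i|$. Let $d_\lambda=\dim V_\lambda$. The *depth* of $\lambda$ is $j=\sum_i j_i$, where $j_i=|D_i|-\lambda^{(i)}_1$. By Young's rule, every $V_\lambda$ of depth $j$ occurs in the permutation representation on $[n]^j$, so
$$\sum_{\lambda\text{ of depth }j}d_\lambda^2\le n^{2j}.\tag{1}$$
By Frobenius' formula, the average of all transpositions of $S_d$ acts on $V_\mu$ as the scalar
$$\frac{\sum_k\mu_k(\mu_k-2k+1)}{d(d-1)}\le\frac{\mu_1-1}{d-1}\le 1-\frac{d-\mu_1}{d}\tag{2}$$
(see Diaconis and Shahshahani 1981).

**Finite Markov chains.** Let $(X_t)$ be an ergodic chain on $\Omega$ with transition matrix $Q$ and stationary distribution $\pi$. It is *$G$-equivariant* if $Q(gx,gy)=Q(x,y)$ for all $g\in G$. In this case the orbits of any $H\le G$ carry a quotient chain, whose distance from stationarity is
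$$d_H(t)=\max_{x}\ \max_{E\ H\text{-invariant}}|Q^t(x,E)-\pi(E)|.$$
Let $\tau_H(\varepsilon)$ be the least $t\ge1$ with $d_H(t)\le\varepsilon$, and let $\tau_H=\tau_H(1/4)$. We write $\tau$ when $H$ is trivial. One has $\tau_H(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\tau_H$ (Levin and Peres 2017). Two further facts follow directly from the definition.

- **(F1)** If some $H$-orbit $O$ satisfies $Q^t(x,O)\ge3/4$ for all $x$, then $\pi(O)\ge3/4$ and $\tau_H\le t$.
- **(F2)** If two states in different $H$-orbits are each left with probability at most $p$ per step, then $\tau_H\ge1/(4p)$.

After a burn-in of $\tau_G(\varepsilon)$ steps, the Rao-Blackwell estimator has bias at most $\varepsilon$ (Niepert 2013). We call $\tau/\tau_G\ge1$ the *speedup*.

**Markov Logic.** A Markov logic network (MLN) is a finite list of first-order formulas with real weights (Richardson and Domingos 2006). We allow equality but no constant or function symbols. On the domain $[n]$, a world $x$ has probability proportional to $\exp(\sum_i w_i\,n_i(x))$, where $n_i(x)$ counts the true groundings of formula $i$. A *two-variable MLN* has unary and binary predicates and quantifier-free formulas with at most two variables.

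*Evidence* fixes the values of some ground atoms and leaves $N\ge1$ of them free. The *Gibbs sampler* resamples a uniformly chosen free atom from its conditional distribution. It is reversible and has nonnegative spectrum. A *renaming group* is a group $G=\prod_i\mathrm{Sym}(D_i)$ that preserves the evidence, and we call the $D_i$ its *classes*. The Gibbs sampler is equivariant under every renaming group.

## Related Work

Renaming automorphisms were introduced by Bui, Huynh, and Riedel (2012), and orbital Markov chains by Niepert (2012). Boyd et al. (2005) describe which eigenvalues of a reversible chain survive in a quotient. Recent work proves rapid mixing of quotient or group-averaged chains where the original chain is slow, notably under global spin symmetries (Choi and Wang 2025; Choi 2026; Bandeira, Chen, and Rödder 2026). We bound the speedup from above, for renamings.

Closest to our first result are the couplings that lift rapid mixing from the histogram chain to the full chain in mean-field Ising, Potts and block models (Levin, Luczak, and Peres 2010; Cuff et al. 2012; Jonasson 2026). They give sharper estimates for those families, whose pair interactions are of order $1/n$. Our comparison allows interactions of order one, relational variables and evidence, and it needs no knowledge of the phase. It uses the decomposition into types that underlies two-variable lifted inference (Van den Broeck 2011), and comparison with random transpositions (Diaconis and Saloff-Coste 1993). Excluding an invariant set by means of subset sums is an idea from the random generation of $S_n$ (Łuczak and Pyber 1993).

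For random walks on $S_n$ driven by transpositions, one tagged point determines the spectral gap (Caputo, Liggett, and Richthammer 2010). Parzanchevski and Puder (2020) observe that 4-tuples detect whether an arbitrary set generates at least $A_n$, and they state a quantitative conjecture of Kozma and Puder in this direction. We take the role of 4-transitivity from them. Our second result concerns equivariant chains on arbitrary state spaces, with a loss independent of the size of the space. The reduction to the group is similar in spirit to Brooks' (1986) comparison of covering spaces with Cayley graphs.

## Two-Variable Models

Throughout this section we consider the Gibbs sampler of a two-variable MLN on $n\ge2$ constants, with arbitrary evidence and an arbitrary renaming group $G$. The numbers $\alpha$, $c$ and $C$ are positive. They depend only on the number $p$ of predicates and on an upper bound for the sum of the absolute weights.

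**Definition 1.** The *type* $\sigma_a(x)$ of a constant $a$ lists the values in $x$ of the atoms that mention only $a$. There are $q=2^p$ types. The *histogram* of a class $D$ counts its constants of each type. A *subsum* of a histogram is the sum of a subset of its entries.

The first lemma says that no nontrivial group of types has a rigid size.

**Lemma 2.** *For every class $D$ and every integer $0<m<|D|$, with $\pi$-probability at least $\alpha$ the number $m$ is not a subsum of the histogram of $D$.*

**Example 3.** Suppose 50 interchangeable people are typed only by whether they smoke, and 20 of them smoke initially. If 21 smoke at a later time, then one of the original smokers now shares a type with one of the original non-smokers. The quotient chain sees only the counts, but its movement shows that the original partition has been disturbed.

We turn this observation into a spectral estimate. Since $Q$ commutes with $G$, it preserves each isotypic component of $L^2(\pi)$.

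**Lemma 4.** *If $\lambda$ has depth $j\ge1$, then every eigenvalue of $Q$ on the $\lambda$-isotypic component is at most $1-cj/(n\tau_G)$.*

The gain of a factor $j$ offsets the growth of the dimensions in (1), which yields our first main result.

**Theorem 5.** *The Gibbs sampler of a two-variable MLN satisfies*
$$\tau_G\le\tau\le C\,n\log n\cdot\tau_G$$
*for every $n\ge2$, all evidence, and every renaming group $G$.*

In particular, the quotient chain mixes in polynomial time if and only if the Gibbs sampler does. The theorem covers the "Friends & Smokers" benchmark without transitivity, under any evidence. It concerns burn-in only and does not limit the variance reduction of the Rao-Blackwell estimator.

## Arbitrary Relational Models

We now drop all syntactic restrictions and consider any ergodic $S_n$-equivariant chain. An example is the Gibbs sampler of an arbitrary MLN without evidence. The speedup can now be exponential, so we ask how much of the group is needed to retain it.

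**Definition 6.** Let $G_k$ be the pointwise stabilizer of the constants $1,\dots,k$. The *mixing time with $k$ distinguished constants* is $\tau_k=\tau_{G_k}$.

Thus $\tau_{S_n}=\tau_0\le\tau_1\le\dots\le\tau_{n-1}=\tau$. A query that mentions $k$ constants is invariant under a conjugate of $G_k$. Hence $\tau_k$ governs the burn-in of the *standard* estimator for all such queries. The next theorem says that a superpolynomial jump in this sequence can occur only in its first four steps or its last one.

**Theorem 7.** *There is an absolute constant $C$ such that, for $n\ge25$, every ergodic $S_n$-equivariant chain on a finite set satisfies*

*(a)* $\ \tau_{n-2}\le C(\Delta_n\,n\log n)^2\,\tau_4$;

*(b)* $\ \tau\le C(\Delta_n\,n\log n)^2\max\{\tau_4,\tau_{A_n}\}$.

The factor is polynomial in $n$ by the theorem of Bucić, He and Kučerák. The bound of Helfgott and Seress alone makes it quasipolynomial.

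The number four enters only through 4-transitivity. For a set of $n$ of density one, $A_n$ and $S_n$ are the only primitive groups of degree $n$ (Cameron, Neumann, and Teague 1982). For these $n$, the same proof works with $\tau_2$ in place of $\tau_4$.

**Example 8.** The term $\tau_{A_n}$ in (b) cannot be dropped. Let the states be the linear orders of $[n]$. At each step, apply a uniform even permutation with probability $1-\delta$, and a uniform permutation otherwise. Then $\tau_{n-2}=1$, while $\tau$ has order $1/\delta$.

## Extremal Models

We show that both main theorems are sharp for Gibbs samplers of fixed MLNs. In this section there is no evidence and $G=S_n$. First, the factor in Theorem 5 is attained.

**Theorem 9.** *There are a two-variable MLN with two unary predicates and a number $c>0$ such that $\tau\ge c\,n\log n\cdot\tau_G$ for all large even $n$.*

Second, Theorem 5 needs both the restriction to two variables and the finiteness of the weights.

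**Example 10.** Give weight $-1$ to $L(x)\wedge L(y)\wedge(z=z)$ and weight $2$ to $L(x)\wedge(y=y)$. A world with $k$ true atoms has probability proportional to $e^{-n(k-1)^2}$. This is the leader model of the introduction. A flip that moves $k$ towards 1 is accepted with probability at least $1/2$, and any other flip with probability at most $e^{-n}$. So (F1) gives $\tau_G=O(n\log n)$, and (F2) gives $\tau\ge e^n/4$. The same bounds hold if the first formula is replaced by the hard constraint $L(x)\wedge L(y)\Rightarrow x=y$.

Third, four cannot be replaced by three in Theorem 7.

**Theorem 11.** *There is an MLN with quantified formulas, one binary predicate and one 4-ary predicate whose Gibbs sampler satisfies $\tau_3=O(n^8)$ and $\tau_4\ge e^{n^5}/4$ whenever $n\ge8$ is a power of two.*

This sampler builds an affine geometry over $\mathbb F_2$ on the constants and then freezes. Any three distinct points of the geometry look alike, whereas four may or may not be coplanar.

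## Discussion

The definition of the symmetry-aware estimator does not refer to the syntax of the model, but its advantage in burn-in depends on it. With two variables and finite weights, the largest possible speedup has order $n\log n$. Exponential speedups require a more expressive model. Under the full renaming group they are witnessed by four constants or by parity.

Two questions remain open. We have not determined the best polynomial in Theorem 7. We also do not know whether the speedup is polynomially bounded for the three-variable "Friends & Smokers" model with transitivity.

## References

Bandeira, A. S.; Chen, Y.; and Rödder, A. 2026. Mixing of symmetry-aware Markov chains. arXiv:2612.35953.

Bouton, C. L. 1901. Nim, a game with a complete mathematical theory. *Ann. of Math.* 3.

Boyd, S.; Diaconis, P.; Parrilo, P.; and Xiao, L. 2005. Symmetry analysis of reversible Markov chains. *Internet Math.* 2.

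Brooks, R. 1986. The spectral geometry of a tower of coverings. *J. Differential Geom.* 23.

Bui, H. H.; Huynh, T. N.; and Riedel, S. 2012. Automorphism groups of graphical models and lifted variational inference. arXiv:1207.4814.

Cameron, P. J. 1999. *Permutation Groups.* Cambridge University Press.

Cameron, P. J.; Neumann, P. M.; and Teague, D. N. 1982. On the degrees of primitive permutation groups. *Math. Z.* 180.

Caputo, P.; Liggett, T. M.; and Richthammer, T. 2010. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.* 23.

Choi, M. C. H. 2026. From torpid to rapid mixing: group averaging for a weakly interacting Ising star. arXiv:2609.15023.

Choi, M. C. H., and Wang, Y. 2025. Group-averaged Markov chains: mixing improvement. arXiv:2509.02996.

Cuff, P.; Ding, J.; Louidor, O.; Lubetzky, E.; Peres, Y.; and Sly, A. 2012. Glauber dynamics for the mean-field Potts model. *J. Stat. Phys.* 149.

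Diaconis, P., and Saloff-Coste, L. 1993. Comparison techniques for random walk on finite groups. *Ann. Probab.* 21.

Diaconis, P., and Shahshahani, M. 1981. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57.

Helfgott, H. A., and Seress, Á. 2014. On the diameter of permutation groups. *Ann. of Math.* 179.

Jonasson, J. 2026. The mixing time of mean-field Gibbs-Ornstein-Uhlenbeck processes. arXiv:2610.08103.

Levin, D. A.; Luczak, M. J.; and Peres, Y. 2010. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probab. Theory Related Fields* 146.

Levin, D. A., and Peres, Y. 2017. *Markov Chains and Mixing Times.* 2nd ed. AMS.

Łuczak, T., and Pyber, L. 1993. On random generation of the symmetric group. *Combin. Probab. Comput.* 2.

Niepert, M. 2012. Markov chains on orbits of permutation groups. In *Proc. UAI*.

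Niepert, M. 2013. Symmetry-aware marginal density estimation. arXiv:1304.2694.

Parzanchevski, O., and Puder, D. 2020. Aldous's spectral gap conjecture for normal sets. *Trans. Amer. Math. Soc.* 373.

Richardson, M., and Domingos, P. 2006. Markov logic networks. *Machine Learning* 62.

Van den Broeck, G. 2011. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *Proc. NIPS*.

Xu, C., and Regan, K. 2026. Superpolylogarithmic lower bound for the separating words problem. arXiv:2612.21244.

## Appendix A: Proof of Lemma 2

**Lemma.** *For $0<m<|D|$, with probability at least $\alpha$ the number $m$ is not a subsum of the histogram of $D$.*

*Proof.* The *link* of two distinct constants is the list of values of the atoms that mention both. Every grounding involves at most two constants. So $\pi$ is proportional to a product with one factor for each constant, depending on its type, and one factor for each pair, depending on the two types and the link. The logarithms of these factors are bounded in terms of the weights.

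Sum out the free atoms of every link, and condition on the types outside $D$. The evidence is invariant under $\mathrm{Sym}(D)$. Therefore all pairs in $D$ carry the same symmetric factor $e^{B_{st}}$, where $s,t$ are their types, and all constants in $D$ carry the same unary factor. The histogram of $D$ has conditional law
$$P(h)\propto\exp\big(\tfrac12h^\top Bh\big)\prod_s\frac{z_s^{h_s}}{h_s!}.$$
The entries of $B$ are bounded, and we assume nothing about the numbers $z_s\ge0$. It suffices to prove the claim for $P$.

*Bounded perturbations.* Put $L=q^22^{q+1}$. Let $P(h)>0$ and let $I$ be the support of $h$. Call an integer vector $u$ *admissible* if it is supported on $I$, sums to zero, and satisfies $\|u\|_1\le L$ and $h+u\ge0$. With $r_s=z_se^{(Bh)_s}/h_s$, we have
$$\frac{P(h+u)}{P(h)}=\prod_{s\in I}r_s^{u_s}\cdot e^{u^\top Bu/2}\cdot\prod_{s\in I}\frac{h_s^{u_s}\,h_s!}{(h_s+u_s)!}.\tag{3}$$
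The last product consists of $\|u\|_1$ factors. Each is either $h_s/(h_s+i)$ with $1\le i\le u_s$, or $1-i/h_s$ with $0\le i<-u_s\le h_s$. All of them lie in $[1/(L+1),1]$. Thus (3) is within a constant factor of $\prod_s r_s^{u_s}$.

Call $h$ *good* if $P(h-e_s+e_t)\le2q^2P(h)$ for all $s,t\in I$. For fixed $s,t$, the histograms violating this have total mass at most $1/(2q^2)$. So the good histograms have mass at least $1/2$.

For good $h$, applying (3) to $u=e_t-e_s$ bounds every ratio $r_t/r_s$ by a constant. Since admissible vectors sum to zero, it follows that
$$P(h+u)\ge c_0P(h)\qquad\text{for good }h\text{ and admissible }u,\tag{4}$$
with a constant $c_0>0$.

*Avoiding $m$.* We claim that some admissible $u$ makes $m$ fail to be a subsum of $h+u$. Let $h_b$ be a largest entry of $h$.

If $h_b<q2^q$, move all constants to type $b$. This is admissible, and the only subsums are then $0$ and $|D|$.

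Otherwise, the vectors
$$u=k\sum_{s\in I\setminus\{b\}}(e_s-e_b),\qquad k=0,1,\dots,2^q,$$
are admissible. For a nonempty proper subset of $I$, the corresponding subsum of $h+u$ is strictly monotone in $k$, so it equals $m$ for at most one $k$. There are fewer than $2^q$ such subsets, which proves the claim.

Choose such a $u$ for each good $h$. The map $h\mapsto h+u$ is at most $(2L+1)^q$-to-one. By (4), its image has mass at least $\alpha=c_0/(2(2L+1)^q)$. ∎

## Appendix B: Proof of Lemma 4

**Lemma.** *On an isotypic component of depth $j\ge1$, every eigenvalue of $Q$ is at most $1-cj/(n\tau_G)$.*

*Proof.* **Step 1: the links relax quickly.** Given the vector $\sigma$ of all types, the links are independent. The free atoms of each link range over a cube of dimension at most $2p$, on which all probabilities are bounded below by a constant. Each link therefore satisfies a Poincaré inequality for single-atom resampling, with a bounded constant. By tensorization of variance, every function $f$ satisfies
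$$\mathbb E\,|f-\mathbb E[f\mid\sigma]|^2\le C_0\sum_{\text{free atoms }w}\mathbb E\,\mathrm{Var}(f\mid\text{all atoms but }w)=\Lambda\langle f,(I-Q)f\rangle,\tag{5}$$
where $\Lambda=C_0N$.

The number of true free atoms is $G$-invariant and changes by at most one per step. Comparing the all-false and all-true starting states gives $\tau_G\ge N/2$. Hence, with $T=\tau_G(\alpha/2)$, we have $T+\Lambda=O(\tau_G)$.

Let $1-\gamma$ be an eigenvalue on the $\lambda$-isotypic component. It suffices to prove
$$\gamma\ge\frac{\alpha j}{192\,q^2\,n\,(T+\Lambda)}.\tag{6}$$
Since $j\le n$, we may assume $\Lambda\gamma\le1/2$.

**Step 2: a vector that moves little.** The eigenspace contains an irreducible subspace $V\cong V_\lambda$. Define $F:\Omega\to V$ by $\langle F(x),f\rangle=f(x)$ for $f\in V$, and rescale it so that $\mathbb E|F|^2=1$. Then $F(gx)=gF(x)$ and $QF=(1-\gamma)F$.

Put $\bar F=\mathbb E[F\mid\sigma]$. This map is also equivariant, and it depends only on $\sigma$. Consequently,
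$$(a\ b)\,\bar F(x)=\bar F(x)\quad\text{if }a,b\text{ lie in one class and }\sigma_a(x)=\sigma_b(x).\tag{7}$$

By (5), $\mathbb E|F-\bar F|^2\le\Lambda\gamma$, and so $\mathbb E|\bar F|^2\ge1/2$. For the stationary chain,
$$\mathbb E|F(X_T)-F(X_0)|^2=2\big(1-(1-\gamma)^T\big)\le2\gamma T.$$
It follows that $\mathbb E|\bar F(X_T)-\bar F(X_0)|^2\le6\gamma(T+\Lambda)$. By averaging, there is a starting state $o$ such that $v=\bar F(o)$ is nonzero and
$$\mathbb E_o|\bar F(X_T)-v|^2\le\kappa|v|^2,\qquad\kappa=12\gamma(T+\Lambda).\tag{8}$$

**Step 3: every transposition nearly fixes $v$.** Choose a class $D=D_i$ with $j_i/|D|\ge j/n$. The types at $o$ split $D$ into at most $q$ blocks. For distinct $a,b\in D$, let $\delta(a,b)=|(a\ b)v-v|$. By (7), permutations within blocks fix $v$. So $\delta$ vanishes inside a block, and by conjugation it depends only on the blocks of $a$ and $b$.

Let $S$ be a nonempty proper union of blocks. The event that $|S|$ is not a subsum of the histogram of $D$ is $G$-invariant. By Lemma 2 and the choice of $T$, it has probability at least $\alpha/2$ under $Q^T(o,\cdot)$. By (8), it contains a state $x$ with
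$$|\bar F(x)-v|^2\le2\kappa|v|^2/\alpha.$$
At $x$, some $a\in S$ and $b\in D\setminus S$ have the same type, for otherwise $|S|$ would be a subsum. Now (7) gives
$$\delta(a,b)\le2|\bar F(x)-v|\le\eta|v|,\qquad\eta=\sqrt{8\kappa/\alpha}.$$

Join two blocks if $\delta\le\eta|v|$ between them. We have shown that every cut contains an edge, so this graph is connected. Along a path of $\ell\le q-1$ edges, the transposition $(a_0\ a_\ell)$ is a product of $2\ell-1$ transpositions of the form $(a_k\ a_{k+1})$. By the triangle inequality, $\delta(a,b)\le2q\eta|v|$ for all $a,b\in D$.

On the other hand, by (2), the average of $\delta(a,b)^2$ over all pairs in $D$ is at least $2j_i|v|^2/|D|$. Therefore
$$\frac{2j}{n}\le4q^2\eta^2=\frac{384\,q^2\gamma(T+\Lambda)}{\alpha},$$
which is (6). ∎

## Appendix C: Proof of Theorem 5

**Theorem.** *The Gibbs sampler of a two-variable MLN satisfies $\tau_G\le\tau\le Cn\log n\cdot\tau_G$.*

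*Proof.* The first inequality holds by definition. For the second, fix a starting state, and let $f$ be the density with respect to $\pi$ of the chain at time $\tau_G(1/16)$. Write $f^G$ for the average of $f$ over $G$. Then $\|f^G-1\|_1\le1/8$, where norms are taken with respect to $\pi$.

Let $f_1=f/\max\{1,f^G\}$. Then $f_1^G=\min\{1,f^G\}$ and
$$\|f-f_1\|_1+\|f_1^G-1\|_1=\|f^G-1\|_1\le1/8.$$

The projection onto the $\lambda$-isotypic component is
$$\Pi_\lambda f_1(x)=\frac{d_\lambda}{|G|}\sum_g\chi_\lambda(g)f_1(g^{-1}x).$$
Since $f_1\ge0$ and $|\chi_\lambda|\le d_\lambda$, we have $|\Pi_\lambda f_1|\le d_\lambda^2f_1^G\le d_\lambda^2$ pointwise. Thus
$$\|\Pi_\lambda f_1\|_2^2=\langle\Pi_\lambda f_1,f_1\rangle\le d_\lambda^2.$$

Let $t=\lceil3c^{-1}\tau_G\,n\log n\rceil$, with $c$ from Lemma 4. The spectrum of $Q$ is nonnegative, so Lemma 4 and (1) give
$$\|Q^t(f_1-f_1^G)\|_2^2\le\sum_{j\ge1}n^{2j}n^{-6j}\le\frac1{15}.$$
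By reversibility, the density after $t$ further steps is $Q^tf$. Since $Q$ contracts $L^1(\pi)$,
$$\|Q^tf-1\|_1\le\frac18+\frac1{\sqrt{15}}<\frac12.$$
Hence $\tau\le\tau_G(1/16)+t\le4\tau_G+t$. ∎

## Appendix D: Proof of Theorem 7

**Theorem.** *For $n\ge25$ and every ergodic $S_n$-equivariant chain, (a) $\tau_{n-2}\le C(\Delta_nn\log n)^2\tau_4$, and (b) $\tau\le C(\Delta_nn\log n)^2\max\{\tau_4,\tau_{A_n}\}$.*

*Proof.* We first prove (a). Put $G=S_n$ and $T=\tau_4$. For a distribution $\omega$ on $G$ and an orthogonal representation $\rho$, write $\rho(\omega)=\sum_g\omega(g)\rho(g)$.

**Step 1: separating orbits from labels.** Choose a representative of each $G$-orbit, with the starting state $y_0$ among them. Given a representative $y$, draw $X\sim Q^T(y,\cdot)$ and let $y'$ be its representative. Then draw $\xi$ uniformly from $\{g:gy'=X\}$. Let $\omega_{yy'}$ be the conditional law of $\xi$ given $y'$, defined arbitrarily when $y'$ has probability zero.

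Iterating from $y_0$ gives pairs $(y_i,\xi_i)$. By equivariance, $\xi_1\cdots\xi_\ell\,y_\ell$ has the law of $X_{\ell T}$. Given the sequence $(y_i)$, the $\xi_i$ are independent, with laws $\omega_i=\omega_{y_{i-1}y_i}$.

Let $\mu_y$ be the law of $\xi\xi'^{-1}$, where $y'$ is drawn as above and $\xi,\xi'$ are then drawn independently from $\omega_{yy'}$. The matrix
$$\rho(\mu_y)=\mathbb E_{y'}\big[\rho(\omega_{yy'})\rho(\omega_{yy'})^\top\big]\tag{9}$$
is positive semidefinite.

**Step 2: $\mu_y$ escapes from subgroups.** We claim that, for subgroups $H,K\le G$,
$$T\ge\tau_H\ \text{ and }\ HK\ne G\quad\Longrightarrow\quad\mu_y(K)\le3/4.\tag{10}$$

For a state $x$ with representative $y'$, draw $\xi$ uniformly subject to $\xi y'=x$, and independently draw $\xi'\sim\omega_{yy'}$. Let $f(x)$ be the probability that $\xi\xi'^{-1}\in HK$. Replacing $x$ by $gx$ replaces $\xi$ by $g\xi$, so $f$ is $H$-invariant.

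Choose $g\notin HK$. Then $gK$ is disjoint from $HK$, and
$$\mathbb E_yf(X_T)=\mu_y(HK)\ge\mu_y(K),\qquad\mathbb E_{gy}f(X_T)=\mu_y(g^{-1}HK)\le1-\mu_y(K).$$
Since $0\le f\le1$, these expectations differ by at most $2d_H(T)\le1/2$. This proves (10).

If $K$ does not contain $A_n$, then $K$ is not 4-transitive, which means $G_4K\ne G$. So $\mu_y(K)\le3/4$ for every such $K$.

**Step 3: a uniform spectral bound.** Let $m=\lceil8\log_2n!\rceil$, and draw $u_1,u_2,\dots$ independently from $\mu_y$. As long as the subgroup generated so far does not contain $A_n$, the next draw at least doubles it with probability at least $1/4$. The expected number of draws until it contains $A_n$ is therefore at most $m/2$. So $K=\langle u_1,\dots,u_m\rangle$ is $A_n$ or $S_n$ with probability at least $1/2$.

Let $\rho$ be irreducible of dimension $d_\rho>1$, and let $v$ be a unit vector. No nonzero vector is fixed by $A_n$. On the event above, $|\rho(g)v-v|^2$ therefore has average $2$ over $g\in K$. Each $g\in K$ is a word of length at most $\Delta_n$ in the $u_i^{\pm1}$, so some $i$ satisfies $|\rho(u_i)v-v|^2\ge2/\Delta_n^2$. Summing over $i$ and taking expectations gives
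$$2m\big(1-\langle v,\rho(\mu_y)v\rangle\big)\ge\Delta_n^{-2}.$$
Hence $\|\rho(\mu_y)\|\le1-\delta$ for every $y$, where $\delta=1/(2m\Delta_n^2)$.

**Step 4: contraction along the orbit trajectory.** Put $\Phi_i^\rho=\rho(\omega_1)\cdots\rho(\omega_i)$. By (9),
$$\mathbb E\big[\|\Phi^\rho_{i+1}\|_{\rm HS}^2\mid y_0,\dots,y_i\big]=\mathrm{tr}\big(\Phi_i^\rho\,\rho(\mu_{y_i})\,(\Phi_i^\rho)^\top\big)\le(1-\delta)\|\Phi_i^\rho\|_{\rm HS}^2.$$
So $\mathbb E\|\Phi_\ell^\rho\|_{\rm HS}^2\le d_\rho(1-\delta)^\ell$.

Let $\omega$ be the conditional law of $\xi_1\cdots\xi_\ell$ given $(y_i)$, and let $\omega^A$ be its average under left multiplication by $A_n$. Their Fourier transforms agree at the two one-dimensional representations, and that of $\omega^A$ vanishes elsewhere. Take $\ell=\lceil\delta^{-1}\log(16\,n!)\rceil$. The Cauchy–Schwarz inequality and Plancherel's formula give
$$4\,\mathbb E\,d_{\rm tv}(\omega,\omega^A)^2\le\sum_{d_\rho>1}d_\rho\,\mathbb E\|\Phi_\ell^\rho\|_{\rm HS}^2\le n!\,(1-\delta)^\ell\le\frac1{16}.$$
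Thus the law $\nu$ of $X_{\ell T}$ is within total variation distance $1/8$ of its $A_n$-average $\nu^A$.

The group $G_{n-2}$ contains a transposition, so $G_{n-2}A_n=G$. Hence $\nu^A$ agrees with the $G$-average $\nu^G$ on all $G_{n-2}$-invariant events. Finally, $d_{\rm tv}(\nu^G,\pi)\le d_G(\ell T)\le1/8$, because $\ell\ge3$ and $T\ge\tau_G$. Therefore $\tau_{n-2}\le\ell T$, and $\ell=O((\Delta_nn\log n)^2)$. This proves (a).

For (b), take $T=\max\{\tau_4,\tau_{A_n}\}$. Now (10) also applies to $H=K=A_n$, so $\mu_y(K)\le3/4$ for every proper subgroup $K$. The draws in Step 3 then generate $S_n$ with probability at least $1/2$, and the spectral bound holds for every nontrivial irreducible $\rho$. Step 4 gives $d_{\rm tv}(\nu,\nu^G)\le1/8$, so $\tau\le\ell T$. ∎

## Appendix E: Proof of Theorem 9

**Theorem.** *Some two-variable MLN with two unary predicates has $\tau\ge cn\log n\cdot\tau_G$ for all large even $n$.*

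*Proof.* For unary predicates $U$ and $W$, put
$$s_a=U(a)+W(a)-1\in\{-1,0,1\},\qquad M=\sum_as_a,\qquad Z=|\{a:s_a=0\}|.$$
Let
$$\pi\propto\exp\big(-\beta(M^2+10nZ)\big),$$
where $\beta\ge1$ is a large absolute constant. This is a two-variable MLN, because
$$M^2+10nZ=\sum_{a,b}\big(s_as_b+10\cdot\mathbb 1[s_a=0]\big).$$
Put $\varepsilon=e^{-10\beta n}$. The set $O=\{M=Z=0\}$ is a single orbit.

Every flip either raises $Z$ by one (a *launch*) or lowers it by one (a *landing*). A launch of a constant with $s_a=\pm1$ is accepted with probability between $\frac12$ and $1$ times $\varepsilon e^{\beta(\pm2M-1)}$. This is at most $e^{-8\beta n}$. A landing is accepted with probability at least $1-e^{-8\beta n}$.

Define an *ideal chain* that agrees with the Gibbs sampler when $Z=0$. When $Z>0$, it rejects all launches and accepts all landings. In this chain a launched constant lands after $n$ steps on average, with an independent uniform sign. Before its $n^2$-th launch, the ideal chain spends an expected $O(n^3)$ steps at states with $Z>0$. So the two chains can be coupled to agree until that launch with probability $1-o(1)$.

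*The quotient chain.* The ideal chain reaches $Z=0$ within an expected $n^2$ steps. Suppose that $Z=0$ and $|M|=m\ge2$. A launch from the majority sign has probability at least $\frac14\varepsilon e^{\beta(2m-1)}$ per step. A launch from the minority sign has probability at most $\varepsilon e^{-\beta(2m+1)}$. A majority launch and its landing lower $|M|$ by two with probability $1/2$, and otherwise leave it unchanged.

Stop on reaching $O$ or at the first minority launch. Until then, the expected number of launches at each level $m$ is at most two. Consequently:

- the probability of stopping at a minority launch is at most $\sum_{m\ge2}8e^{-4\beta m}=O(e^{-8\beta})$;
- the expected stopping time is $O(e^{-3\beta}/\varepsilon+n^2)$;
- the expected number of launches is at most $n$.

The orbit $O$ is left with probability at most $\varepsilon e^{-\beta}$ per step. So from every start, the Gibbs sampler is in $O$ at time $\lfloor1/\varepsilon\rfloor$ with probability $1-O(e^{-\beta})-o(1)$. Fix $\beta$ so that this is at least $3/4$ for large $n$. By (F1),
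$$\tau_G\le1/\varepsilon,\qquad\pi(O)\ge3/4.$$

*The number of launches.* For any set of constants with $s_a=0$, at most $\binom n{n/2}=|O|$ sign patterns on the others have a given sum. Hence
$$\pi(M=m)\le e^{-\beta m^2}(1+2\varepsilon)^n\le2e^{-\beta m^2}.$$
In stationarity, a step is therefore a launch with probability at most $\varepsilon\,\mathbb Ee^{2\beta|M|}=O(\varepsilon)$.

Start the sampler at $x\in O$, and let $t=\lfloor c\,n\log n/\varepsilon\rfloor$. By symmetry, the process $(M,Z)$ has the law of the stationary process conditioned on starting in $O$. So for small $c$, with probability at least $0.9$ there are at most $k^*=\lfloor n\log n/20\rfloor$ launches by time $t$. By a union bound, $|M|\le n/2$ throughout this time with probability $1-o(1)$.

*A distinguishing statistic.* Let $Y=\sum_as_a(x)\,s_a$, and let $Y_k$ be its value in the ideal chain after the $k$-th landing, so that $Y_0=n$. Since $\sum_as_a(x)=0$, the constants of each current sign contribute exactly $Y/2$ whenever $Z=0$.

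Condition on the past and on the sign from which the $k$-th launch occurs, and let $n_k$ be the number of constants with that sign. The launched constant is uniform among them, and its new sign has mean zero. So $Y_k$ has conditional mean $\theta_kY_{k-1}$, where $\theta_k=1-1/(2n_k)$, and conditional variance at most 4.

Stop before the first launch with $n_k<n/4$. Until then, for $k\le k^*$ and large $n$,
$$\theta_1\cdots\theta_k\ge(1-2/n)^{k^*}\ge n^{-1/8}.$$
The stopped martingale $Y_k/(\theta_1\cdots\theta_k)$ has variance at most $4k^*n^{1/4}=o(n^2)$. By Kolmogorov's inequality, it stays above $n/2$ for all $k\le k^*$ with probability $1-o(1)$.

Combining these estimates, the Gibbs sampler satisfies $Y\ge n^{7/8}/2-1$ at time $t$ with probability at least $0.9-o(1)$. Under $\pi$, exchangeability gives
$$\mathbb EY^2=n\,\mathbb Es_1^2-n\,\mathbb Es_1s_2\le2n,$$
so the same event has probability $o(1)$. Thus $\tau>t$, and the theorem follows from $\tau_G\le1/\varepsilon$. ∎

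## Appendix F: Proof of Theorem 11

**Theorem.** *Some MLN with one binary and one 4-ary predicate has $\tau_3=O(n^8)$ and $\tau_4\ge e^{n^5}/4$ for all $n=2^d\ge8$.*

*Proof.* Call the predicates $\prec$ and $R$, and let $e$ be the number of true atoms of $\prec$. Let $\mathsf{Aff}$ be the first-order sentence asserting that, for some element $o$:

- $R(o,x,y,z)$ is the graph $z=x+y$ of an abelian group operation with identity $o$ and $x+x=o$;
- $R(x,y,z,w)$ holds exactly when $x+y=z+w$.

All relations $R$ on $[n]$ satisfying $\mathsf{Aff}$ are isomorphic. Their automorphism groups contain the affine group of $\mathbb F_2^d$, which is 3-transitive.

When $\prec$ is a strict linear order, call a 4-tuple *correct* if it satisfies the following equivalence: it lies in $R$ if and only if no tuple obtained by lowering one of its coordinates lies in $R$. Let $k$ be the length of the longest lexicographic initial segment of correct tuples. If all tuples are correct, then $R$ is the set of losing positions of four-heap Nim. By Bouton's (1901) theorem, these are the tuples whose ranks in $\{0,\dots,n-1\}$ have bitwise exclusive-or zero. So $\mathsf{Aff}$ holds in this case.

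Define an integer score by the first case that applies:
$$s=\begin{cases}3n^4-e&\text{if }\mathsf{Aff}\text{ holds},\\ e+k&\text{if }\prec\text{ is a strict linear order},\\ e&\text{if }\prec\text{ is a strict partial order},\\ -e&\text{otherwise.}\end{cases}$$
Each case is a first-order condition, and each of $e$, $k$ and $n^4$ counts the true groundings of a fixed formula. Adding five dummy variables to every formula gives a fixed MLN with $\pi\propto\exp(n^5s)$.

The score is maximal exactly on $\Gamma=\{\mathsf{Aff},\ e=0\}$. This set is one $S_n$-orbit, and by 3-transitivity it is one $G_3$-orbit. We check that every state outside $\Gamma$ has a flip that increases $s$.

- In the first and last cases, delete a pair from $\prec$.
- In the second case, flip $R$ at the first incorrect tuple. Earlier tuples stay correct. So either $k$ increases, or $\mathsf{Aff}$ becomes true and $s\ge3n^4-n^2>n^4+n^2$.
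- In the third case, choose distinct incomparable $a,b$ minimizing $|\{c:c\prec a\}|+|\{c:b\prec c\}|$. If $c\prec a$, then $c\prec b$, since otherwise $(c,b)$ would be an incomparable pair with a smaller count. Likewise, $b\prec c$ implies $a\prec c$. So adding $a\prec b$ preserves the partial order.

Outside $\Gamma$, each step therefore increases $s$ with probability at least $1/(2N)$, where $N=n^4+n^2$. At every state, a step decreases $s$ with probability at most $e^{-n^5}$. The range of $s$ has length at most $4n^4$, so the expected time until the chain reaches $\Gamma$ or decreases $s$ is at most $8Nn^4$. At time $t=64Nn^4$, the chain lies in $\Gamma$ with probability at least $7/8-te^{-n^5}\ge3/4$. By (F1), $\tau_3=O(n^8)$.

All states of $\Gamma$ have exactly $n^3$ true atoms, so no two differ by a single flip. Each is therefore left with probability at most $e^{-n^5}$ per step. Since $n\ge8$, the $G_4$-invariant event $R(1,2,3,4)$ holds in some of these states and fails in others. By (F2), $\tau_4\ge e^{n^5}/4$. ∎
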